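# THE HAMMING MOVEMENT OF SUBMODULAR MINIMIZATION: NEAR-LINEAR AT FIXED ACCURACY, NEAR-QUADRATIC FOR EXACT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing a fixed submodular function $f:2^{[n]}\to[-M,M]$ from exact value queries, when each query costs its Hamming distance from the previous one. We give a randomized algorithm with expected error $\varepsilon M$ that adds or removes each element only $O(\varepsilon^{-2}\log^7(n/\varepsilon))$ times. Its total movement $\widetilde O(n/\varepsilon^2)$ matches, up to logarithmic factors, the query bound of Axelrod, Liu, and Sidford, which charges nothing for movement. At fixed accuracy, it improves the $\widetilde O(n^2)$ movement of cutting-plane methods by a factor of nearly $n$. We also prove that randomized algorithms need $\Omega(n/\varepsilon)$ movement when $(\log n/n)^{1/3}\lesssim\varepsilon\lesssim1$, and $\Omega(n^2)$ movement for exact minimization. The latter bound is tight up to a factor of $\log n$. For bandit submodular minimization with a stationary, noiseless loss and switching-cost weight $\lambda$, the algorithm gives expected regret $\widetilde O(Mn^{1/3}(1+\lambda/M)^{1/3}T^{2/3})$ over $T$ rounds.

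## 1 INTRODUCTION

We study how far a learner must move in order to minimize a submodular function. A function $f:2^{[n]}\to[-M,M]$ is submodular if adding an element to a larger set never increases $f$ by more than adding it to a smaller one. The learner visits sets $S_0=\emptyset,S_1,S_2,\dots$, observes their values, and wants to stop at a set of nearly minimum value. Its cost is the *Hamming movement*

$$\sum_{t\ge1}|S_t\,\Delta\,S_{t-1}|.$$

This cost arises when a configuration must be deployed before it can be evaluated. In the two-site module assignment problem of Stone (1977), for example, it counts migrations. It also counts the updates to a data structure that maintains $f(S)$ under insertions and deletions.

Anonymous (2026) introduced this cost into online submodular minimization through the regret with switching costs,

$$\mathcal R_T(\lambda):=\sum_{t=1}^Tf_t(S_t)-\min_S\sum_{t=1}^Tf_t(S)+\lambda\sum_{t=2}^T|S_t\,\Delta\,S_{t-1}|.\tag{1}$$

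Under bandit feedback and for $\lambda\ge M$, they determined the minimax rate $\widetilde\Theta(M\min\{T,n(\lambda/M)^{1/3}T^{2/3}\})$. Their lower bound uses drifting *modular* losses, and a fixed modular loss can be minimized with $O(n)$ movement. That bound therefore measures the price of drift. It leaves open how much movement submodularity itself requires.

The standard tools give a quadratic answer. Traversing a maximal chain yields a subgradient of the Lovász extension with $O(n)$ movement, which is the basis of the exploration scheme of Anonymous (2026). But an algorithm that sees only such subgradients needs $\Omega(n)$ of them, even for functions with values in $\{-1,0,1\}$ (Chakrabarty et al., 2017). Axelrod et al. (2020) use only $\widetilde O(n/\varepsilon^2)$ value queries, but these come from binary searches, so consecutive queries can be $\Theta(n)$ apart.

### 1.1 Our Contributions

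**Results.** Let $\mathcal C(n,\varepsilon)$ be the expected movement needed to reach error $\varepsilon M$ with probability $2/3$, for a fixed function observed without noise. We show that $\mathcal C(n,\varepsilon)=\widetilde\Theta(n)$ for each fixed $\varepsilon\in(0,1/2]$, whereas $\mathcal C(n,0)=\widetilde\Theta(n^2)$. Table 1 lists the bounds. A factor of $1/\varepsilon$ remains between the upper and lower bounds for approximate minimization.

*Table 1: Movement of randomized algorithms. Here $C$ is a universal constant.*

| Goal | Result | Movement |
|---|---|---|
| Error $\varepsilon M$ | Earlier upper bound (cutting planes along chains) | $\widetilde O(n^2)$ |
| | Upper (Theorem 6) | $O(n\varepsilon^{-2}\log^7(n/\varepsilon))$ |
| | Lower, $C(\log n/n)^{1/3}\le\varepsilon\le1/1600$ (Theorem 8) | $\Omega(n/\varepsilon)$ |
| Exact | Upper (from Jiang, 2021) | $O(n^2\log n)$ |
| | Lower (Theorem 9) | $\Omega(n^2)$ |

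Our upper bound holds for each element separately, so it also covers unknown, element-dependent switching weights. The algorithm makes its queries in $\widetilde O(\varepsilon^{-2})$ nonadaptive batches of $\widetilde O(n)$ queries each. For a stationary loss in (1), it reduces the factor $n$ in the adversarial regret to $n^{1/3}$ (Corollary 7).

**Techniques.** We smooth the Lovász extension with logistic noise. To estimate its gradient, the learner walks up a random chain and, at selected sets, flips single elements and flips them back. A fractional-moment inequality shows that the coordinatewise noise scales of this estimator sum to $O(M)$, whatever the dimension (Lemmas 2 and 3). For an ordinary chain subgradient, the coordinatewise standard deviations can sum to $\Omega(M\sqrt n)$.

This bound alone does not give our rate, because the noise may shift to new coordinates as the iterate moves. We show that every such shift is paid for by a Bregman divergence of the smoothed objective (Lemma 4). We then average past iterates at all dyadic lags. This produces negative Bregman terms at every time scale (Lemma 5), and these absorb the Haar coefficients of the noise scales.

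For the $\Omega(n/\varepsilon)$ bound, we hide the minimizer at the common end of two interleaved chains. Progress on one chain requires a sparse query, and progress on the other requires a dense query. The learner must therefore cross the cube $\Omega(1/\varepsilon)$ times. For exact minimization, we show that each of $\Omega(n)$ hidden layers costs $\Omega(n)$ movement with constant probability.

## 2 RELATED WORK

**Submodular function minimization.** Cutting-plane methods use $\widetilde O(n)$ subgradients (Lee et al., 2015). Jiang (2021) finds an exact minimizer with $O(n\log n)$ subgradients and exponential computation. For additive error, Chakrabarty et al. (2017) and Axelrod et al. (2020) use $\widetilde O(n^{5/3}/\varepsilon^2)$ and $\widetilde O(n/\varepsilon^2)$ value queries, respectively. Chakrabarty et al. (2023) use $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds of polynomially many queries.

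**Oracle lower bounds.** Chakrabarty et al. (2022) proved that deterministic algorithms need $\Omega(n\log n)$ value queries. Theorem 9 is a new analysis of a variant of their layered functions. The functions in Theorem 8 adapt the nested odd and even structure that Chakrabarty et al. (2021) used to bound the number of parallel rounds. Blikstad et al. (2023) studied a dynamic oracle for matroids in which any earlier query may be modified. Our upper bound also holds under that convention. Our lower bounds rely on the learner having a single current set.

**Online learning with switching costs.** Online submodular minimization is due to Hazan & Kale (2012). Dekel et al. (2014) and Koren et al. (2017) studied switching and metric movement costs in bandits, and Dong & Tan (2024) studied Hamming costs for combinatorial linear losses. Their switching-cost lower bounds, like that of Anonymous (2026), use losses that change over time.

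**Tools.** Randomized smoothing (Duchi et al., 2012) and coordinatewise adaptive step sizes (McMahan & Streeter, 2010; Duchi et al., 2011) are standard. The thinning step in Lemma 2 is a form of the boosting lemma of Goemans & Vondrák (2006), which Feldman & Vondrák (2016) applied to submodular marginals. With a single lag, our averaging is an unnormalized form of anytime online-to-batch conversion (Cutkosky, 2019), whose Bregman terms were exploited by Joulani et al. (2020). Combining many lags is in the spirit of Zames & Falb (1968).

## 3 PROBLEM SETTING AND PRELIMINARIES

Let $n\ge2$, let $f:2^{[n]}\to[-M,M]$ be submodular, and let $S^*$ attain $f^*:=\min_Sf(S)$. A set $S$ is an *$\varepsilon$-minimizer* if $f(S)\le f^*+\varepsilon M$. An algorithm starts at $\emptyset$, sees the exact value of each set it visits, and returns its last set. Visiting intermediate sets costs nothing extra, so we assume that each step is a *flip* of one element.

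We define $\mathcal C(n,\varepsilon)$ as the least worst-case expected number of flips among algorithms that, for every $f$, return an $\varepsilon$-minimizer with probability at least $2/3$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$, and $T$. Proofs not given in the main text appear in Appendix A.

The marginal $m_i(S):=f(S\cup\{i\})-f(S\setminus\{i\})$ lies in $[-2M,2M]$. It is nonincreasing in $S$ and does not depend on whether $i\in S$. The *greedy vector* of an ordering of $[n]$ has entries $g_i=m_i(\{\text{elements before }i\})$. It can be read with $2n$ flips, starting and ending at $\emptyset$.

The Lovász extension of $f-f(\emptyset)$ is $\hat f(x):=\max_g\langle g,x\rangle$ for $x\in\mathbb R^n$, where $g$ ranges over greedy vectors. It is convex and positively homogeneous. The maximum is attained by sorting $x$ in nonincreasing order, and

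$$\hat f(x)+f(\emptyset)=\mathbb E_{\tau\sim\mathrm{Unif}[0,1]}\,f(\{i:x_i>\tau\})\qquad\text{for }x\in[0,1]^n\tag{2}$$

(Lovász, 1983). In particular, every greedy vector satisfies $\langle g,\chi_S\rangle\le f(S)-f(\emptyset)$, with equality for $S=[n]$. The following bound is standard. We write $y^\pm:=\max\{\pm y,0\}$.

**Lemma 1.** *Every greedy vector satisfies $\sum_ig_i^+\le2M$ and $\sum_ig_i^-\le2M$.*

Indeed, with $P=\{i:g_i>0\}$, the two sums are at most $f(P)-f(\emptyset)$ and $f(P)-f([n])$.

## 4 ALGORITHM AND MOVEMENT GUARANTEE

Put $\ell:=1+\ln(2n)$. Fix an integer $q\ge2$ such that $N:=2^q\ge\ell$, and set

$$a:=\frac12+\frac1{2q},\qquad p:=\frac1a\in(1,2),\qquad R:=\ln(nN).$$

### 4.1 Gradient estimation by a sweep

Let $\xi_1,\dots,\xi_n$ be independent with the logistic density $\varphi(u)=e^{-u}/(1+e^{-u})^2$. This density is even, $|\varphi'|\le\varphi$, and $\mathbb P(|\xi_i|>r)\le2e^{-r}$. Define

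$$\Phi(x):=\mathbb E\,\hat f(x+\xi),\qquad A_\theta(x):=\{j:x_j+\xi_j>\theta\}.$$

The function $\Phi$ is convex, and its gradient is the mean greedy vector of the ordering by $x+\xi$. Conditioning on $\xi_i=u$ gives

$$\partial_i\Phi(x)=\int_{\mathbb R}\varphi(u)\,\mathbb E\,m_i(A_{x_i+u}(x))\,du.\tag{3}$$

Jensen's inequality, Lemma 1, and $\mathbb E\|\xi\|_\infty\le\ell$ give the first two of the following bounds. The third holds for every average of greedy vectors:

$$\hat f\le\Phi,\qquad0\le\Phi(0)\le4M\ell,\qquad\langle\nabla\Phi(x),\chi_{S^*}\rangle\le f^*-f(\emptyset).\tag{4}$$

A *sweep* at $x$ draws $\xi$ and $U\sim\mathrm{Unif}[0,1)$ independently and returns

$$\widehat g_i:=\sum_{\theta\in U+\mathbb Z,\ |\theta-x_i|\le R}\varphi(\theta-x_i)\,m_i(A_\theta(x)),\qquad i\in[n].\tag{5}$$

The sets $A_\theta(x)$ are nested. Starting from $\emptyset$, the learner visits those appearing in (5) in increasing order. At $A_\theta(x)$, it flips each $i$ with $|\theta-x_i|\le R$ and immediately flips it back, which reveals $m_i(A_\theta(x))$. It then returns to $\emptyset$. Each element is flipped at most $2(2R+1)+2=4R+4$ times.

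To describe the noise of $\widehat g$, define

$$\beta_x(i,u,s):=\begin{cases}\mathbb P\big(m_i(A_{x_i+u}(x))>s\big),&0<s\le2M,\\ \mathbb P\big(m_i(A_{x_i+u}(x))<s\big),&-2M\le s<0.\end{cases}$$

We abbreviate $\sum_i\iint(\cdot)\,\varphi(u)\,du\,ds$ by $\int(\cdot)\,d\mu$. The next lemma says that large marginals cannot hide in rare events.

**Lemma 2 (Fractional moments).** *For every $x\in\mathbb R^n$ and every integer $k\ge1$, we have $\int\beta_x^{1/k}\,d\mu\le4kM$.*

Define the *noise scale* of coordinate $i$ by

$$w_i(x):=\iint\beta_x(i,u,s)^a\,\varphi(u)\,du\,ds.$$

These scales are used only in the analysis. Since $a\ge1/2$, Lemma 2 with $k=2$ gives $\|w(x)\|_1\le8M$.

**Lemma 3 (Sweep estimator).** *For every $x$ and $i$,*

$$\|\mathbb E\,\widehat g-\nabla\Phi(x)\|_1\le4M/N,\qquad(\mathbb E|\widehat g_i|^p)^{1/p}\le e^2w_i(x).$$

Let $D(y,x):=\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\ge0$ be the Bregman divergence of $\Phi$.

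**Lemma 4 (Variation of the noise scales).** *If $\|y-x\|_\infty\le N$, then*

$$\|w(y)-w(x)\|_1\le4\sqrt{q^3M\,D(y,x)}+8qM/N.$$

### 4.2 Averaging at dyadic lags

For $k=0,\dots,q-1$, let $\omega_k:=2^{-k}/\sum_{j=0}^{q-1}2^{-j}$, so that $2^{-k-1}\le\omega_k\le2^{-k}$. Set $\eta:=\sqrt{\ell/(q^3N)}\le1$.

**Algorithm 1 (Sweep descent).** Set $x_t=0$ for $t\le0$, and $z_1=\frac12\mathbf 1$. For $t=1,\dots,N$:

1. Set $x_t=\sum_{k=0}^{q-1}\omega_kx_{t-2^k}+\eta z_t$.
2. Run a sweep at $x_t$ with fresh randomness, obtaining $\widehat g_t$.
3. For each $i$, set $z_{t+1,i}=\Pi_{[0,1]}\Big(z_{t,i}-\widehat g_{t,i}\big/\sqrt{2\sum_{s\le t}\widehat g_{s,i}^{\,2}}\Big)$, where $0/0:=0$.

Finally, traverse a maximal chain that sorts $\bar z:=\frac1N\sum_{t=1}^Nz_t$, and return to its best set $\widehat S$.

Write $D_{k,t}:=D(x_{t-2^k},x_t)$.

**Lemma 5 (Pathwise bound).** *Every run of Algorithm 1 satisfies*

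$$N\hat f(\bar z)\le\sum_{t=1}^N\langle\nabla\Phi(x_t),z_t\rangle+\frac{4qM\ell}{\eta}-\frac1{2\eta}\sum_{k=0}^{q-1}\sum_{t=1}^N2^{-k}D_{k,t}.$$

**Theorem 6.** *For every submodular $f:2^{[n]}\to[-M,M]$, Algorithm 1 flips each element at most $(4\ln(nN)+4)N+2$ times, and*

$$\mathbb E f(\widehat S)-f^*\le4000\,M\sqrt{q^5\ell/N}.$$

*Consequently, for every $\varepsilon\in(0,1/2]$, expected error $\varepsilon M$ is attained with $O(\varepsilon^{-2}\log^7(n/\varepsilon))$ flips per element, and $\mathcal C(n,\varepsilon)=O(n\varepsilon^{-2}\log^7(n/\varepsilon))$.*

Since values are observed exactly, the best of $O(\log(1/\delta))$ runs at accuracy $\varepsilon/3$ is an $\varepsilon$-minimizer with probability $1-\delta$. For integer-valued $f$ and $M\ge1$, taking $\varepsilon=1/(2M)$ gives an exact minimizer with probability $2/3$ and $\widetilde O(M^2)$ flips per element.

The theorem also separates two first-order oracles. Since $x_t\in[0,\eta N]^n$, a sweep uses at most $\eta N+2R+1$ thresholds. The final traversal can be replaced by random thresholding, by (2). Hence $\widetilde O(\varepsilon^{-3})$ calls to the oracle $S\mapsto(m_i(S))_{i\in[n]}$ suffice. In contrast, $\Omega(n)$ greedy vectors are necessary at constant accuracy (Chakrabarty et al., 2017).

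## 5 REGRET GUARANTEES FOR STATIONARY LOSSES

Call an instance of (1) *stationary* if $f_1=\dots=f_T=f$ for a submodular $f:2^{[n]}\to[-M,M]$. The learner observes only $f(S_t)$.

**Corollary 7.** *For every $\lambda\ge0$, with $\bar\lambda:=\lambda/M$, there is a learner that on every stationary instance guarantees*

$$\mathbb E[\mathcal R_T(\lambda)]=\widetilde O\Big(M\min\big\{T,\ n^{1/3}(1+\bar\lambda)^{1/3}T^{2/3},\ (1+\bar\lambda)n^2\big\}\Big).$$

*Proof.* A fixed set gives the first term. For the second, let $\varepsilon=(n(1+\bar\lambda)/T)^{1/3}$. If $\varepsilon>1/2$, the fixed set suffices. Otherwise, run Algorithm 1 at one flip per round, and then stay at $\widehat S$. Each round of the walk costs at most $2M+\lambda$, so the expected regret is at most $(2M+\lambda)\widetilde O(n/\varepsilon^2)+\varepsilon MT$. For the third term, use the exact algorithm of Jiang (2021), reading each of its $O(n\log n)$ greedy vectors with $2n$ flips. □

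For $\lambda\ge M$, the average regret thus becomes small once $T$ exceeds $\bar\lambda n$ by logarithmic factors. Against drifting losses, the corresponding threshold is $\bar\lambda n^3$ (Anonymous, 2026).

## 6 LOWER BOUNDS

The function $f(S)=M(1-2|S|/n)$ shows that $\mathcal C(n,\varepsilon)=\Omega(n)$ for $\varepsilon\le1$. The next theorem shows that the number of flips per element must also grow polynomially in $1/\varepsilon$.

**Theorem 8.** *There are universal constants $c,C>0$ with the following property. If $C(\log n/n)^{1/3}\le\varepsilon\le1/1600$, there is a distribution over submodular functions $f:2^{[n]}\to[0,M]$ on which every algorithm, with probability at least $1/2$, visits no $\varepsilon$-minimizer during its first $cn/\varepsilon$ flips. Hence $\mathcal C(n,\varepsilon)=\Omega(n/\varepsilon)$ in this range.*

**Theorem 9.** *Let $n\ge8$, and let $L$ be an integer with $1\le L\le n/4$. There is a distribution over submodular functions $f:2^{[n]}\to[0,M]$, whose nonminimal values are at least $f^*+Mn^{-L}$, on which every algorithm, with probability at least $1/2$, needs at least $nL/144$ flips to visit a minimizer. Hence $\mathcal C(n,0)=\Omega(n^2)$.*

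In both theorems, the bound on $\mathcal C$ follows because an algorithm that succeeds with probability $2/3$ must make the stated number of flips with probability at least $1/6$. Together with Jiang (2021), Theorem 9 determines the movement of exact minimization up to a factor of $\log n$.

**Corollary 10.** *There are universal constants $c,C>0$ such that, for $\lambda>0$ and $n\ge C$, the minimax expected regret over stationary instances is*

- *$\Omega(\sqrt{\lambda MnT})$ if $C\le MT/(\lambda n)\le c(n/\log n)^{2/3}$;*
- *$\Omega(\lambda n^2)$ if $T\ge(\lambda/M)\,n^{2+n/4}$.*

*Proof.* A learner defines a walk from $\emptyset$, and (1) charges all but at most $n$ of its flips. On a stationary instance, regret is nonnegative. Apply Theorem 8 with $\varepsilon=\sqrt{\lambda n/(MT)}$. With probability at least $1/2$, the learner either pays $\Omega(\lambda n/\varepsilon)$ for movement or loses $\varepsilon M$ in every round. The second claim follows in the same way from Theorem 9 with $L=\lfloor n/4\rfloor$. □

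## 7 CONCLUSION

For a fixed submodular function observed without noise, any fixed accuracy can be reached with polylogarithmically many flips per element. Exact minimization requires linearly many flips per element in the worst case.

The exponent of $1/\varepsilon$ remains between $1$ and $2$. Lowering the upper exponent would also improve the query bound of Axelrod et al. (2020). Our quadratic lower bound uses exponentially small gaps, and we do not know whether it holds for polynomially bounded integer functions. Our regret results concern stationary losses and do not settle the adversarial problem for small $\lambda$.

## A DEFERRED PROOFS

We first analyze the sweep, then the averaging scheme, and finally the two hard distributions. We write $A_\theta$ for $A_\theta(x)$ when $x$ is fixed.

### A.1 Proof of the fractional-moment inequality

*Proof of Lemma 2.* Consider $s>0$ first. Let $B$ contain each element independently with probability $1/k$, independently of $\xi$. Put $p_j=\mathbb P(j\in A_\theta)$. The union of $k$ independent copies of $A_\theta\cap B$ contains each $j$ independently, with probability $1-(1-p_j/k)^k\le p_j$. It can therefore be coupled to lie inside $A_\theta$.

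If $m_i(A_\theta)>s$, then by submodularity $m_i>s$ on each of the $k$ copies. Thus

$$\mathbb P(m_i(A_\theta)>s)^{1/k}\le\mathbb P(m_i(A_\theta\cap B)>s).$$

Take $\theta=x_i+u$ and integrate. Since $m_i(A_\theta\cap B)$ depends neither on $\xi_i$ nor on whether $i\in B$,

$$\int_{s>0}\beta_x^{1/k}d\mu\le\sum_i\int\varphi(u)\,\mathbb E\,m_i(A_{x_i+u}\cap B)^+du=k\,\mathbb E\sum_{i\in B}m_i(A_{x_i+\xi_i}\cap B)^+.$$

The marginals in the last sum are entries of a single greedy vector, obtained by listing $B$ first in decreasing order of $x+\xi$. Lemma 1 bounds the right-hand side by $2kM$.

For $s<0$, consider the submodular function $S\mapsto f([n]\setminus S)$, whose marginals are $-m_i([n]\setminus S)$. By the symmetry of $\xi$, the quantity $\beta_x(i,u,s)$ for $f$ equals $\beta_{-x}(i,-u,-s)$ for this function. Negative $s$ therefore contribute at most another $2kM$. □

### A.2 Proof of the estimator bounds

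*Proof of Lemma 3.* Averaging (5) over $U$ gives the integral (3) restricted to $|u|\le R$. The bias in each coordinate is at most $2M\cdot2e^{-R}=4M/(nN)$.

For the moment bound, write the offsets $\theta-x_i$ as $k+U'$, with $k\in\mathbb Z$ and $U'\in[0,1)$. For every $u\in[k+1,k+2]$, we have $A_{x_i+u}\subseteq A_{x_i+k+U'}$ and $\varphi(k+U')\le e^2\varphi(u)$. Hence, pointwise,

$$\varphi(k+U')\,m_i(A_{x_i+k+U'})^+\le e^2\varphi(u)\,m_i(A_{x_i+u})^+.$$

The same inequality holds for negative parts with $u\in[k-1,k]$. Take $L^p$ norms, average over $u$ in these unit intervals, and sum over $k$. This gives

$$\|\widehat g_i\|_{L^p}\le e^2\int\varphi(u)\Big(\|m_i(A_{x_i+u})^+\|_{L^p}+\|m_i(A_{x_i+u})^-\|_{L^p}\Big)du.$$

For $Y\ge0$, Minkowski's inequality applied to $Y=\int_0^\infty\mathbf 1\{Y>s\}ds$ yields $\|Y\|_{L^p}\le\int_0^\infty\mathbb P(Y>s)^a\,ds$. The right-hand side is thus at most $e^2w_i(x)$. □

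### A.3 Proof of the variation bound

*Proof of Lemma 4.* Let $\sigma$ be the logistic distribution function. The quantity $\beta=\beta_x(i,u,s)$ is a sum of products of the factors $\sigma(x_j-x_i-u)$ and $1-\sigma(x_j-x_i-u)$, over $j\ne i$. For fixed $(i,s)$, it is either identically zero or smooth and positive in $(x,u)$. We discard pairs of the first kind. For the others, the directional derivative in $x$ satisfies $|\partial_v\ln\beta|\le2n\|v\|_\infty$, which justifies differentiation under the integrals below.

**The Hessian.** For $j\ne i$, put $h_j:=-\operatorname{sgn}(s)\,\partial\beta/\partial x_j$. Increasing $x_j$ enlarges $A_{x_i+u}$, so submodularity gives $h_j\ge0$. Because $\beta$ depends only on the differences $x_j-x_i-u$,

$$\operatorname{sgn}(s)\,\partial_u\beta=\sum_{j\ne i}h_j,\qquad\operatorname{sgn}(s)\,\partial_v\beta=\sum_{j\ne i}h_j(v_i-v_j).\tag{6}$$

Equation (3) reads $\partial_i\Phi=\iint\operatorname{sgn}(s)\,\beta\,\varphi(u)\,du\,ds$. Thus $\Phi$ is twice continuously differentiable, and

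$$H_{ij}:=\iint h_j\,\varphi(u)\,du\,ds=-\partial_j\partial_i\Phi\qquad(j\ne i)$$

is symmetric in $i$ and $j$. By (6),

$$v^\top\nabla^2\Phi\,v=\sum_{i\ne j}H_{ij}v_i(v_i-v_j)=\frac12\int\sum_{j\ne i}h_j(v_i-v_j)^2\,d\mu.\tag{7}$$

**An integration by parts.** Let $k\ge1$ be an integer. Use (6), integrate by parts in $u$, and apply $|\varphi'|\le\varphi$ and Lemma 2:

$$\int\beta^{1/k-1}\sum_{j\ne i}h_j\,d\mu=k\int\operatorname{sgn}(s)\,\partial_u(\beta^{1/k})\,d\mu\le k\int\beta^{1/k}d\mu\le4k^2M.\tag{8}$$

With $k=1$, equations (7) and (8) give $v^\top\nabla^2\Phi\,v\le8M\|v\|_\infty^2$.

Next, note that $2a-2=1/q-1$ and $a\le1$. The Cauchy–Schwarz inequality, (7), and (8) with $k=q$ give

$$\|\partial_vw\|_1\le\int\beta^{a-1}\sum_{j\ne i}h_j|v_i-v_j|\,d\mu\le\sqrt{4q^2M}\,\sqrt{2\,v^\top\nabla^2\Phi\,v}.\tag{9}$$

**Integration along a segment.** Set $v=y-x$ and $Q(r):=v^\top\nabla^2\Phi(x+rv)\,v$. Taylor's formula gives $D(y,x)=\int_0^1(1-r)Q(r)\,dr$. By (9),

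$$\|w(y)-w(x)\|_1\le q\sqrt{8M}\int_0^1\sqrt{Q(r)}\,dr.$$

By Cauchy–Schwarz, the integral over $[0,1-N^{-2}]$ is at most $\sqrt{D(y,x)\ln N^2}\le\sqrt{2qD(y,x)}$. The remaining interval contributes at most $N^{-2}\sqrt{8M}\,\|v\|_\infty\le\sqrt{8M}/N$. Substituting these two bounds proves the lemma. □

### A.4 Proof of the pathwise bound

*Proof of Lemma 5.* Step 1 of the algorithm says that $\eta z_t=\sum_k\omega_k(x_t-x_{t-2^k})$. Taking the inner product with $\nabla\Phi(x_t)$ gives

$$\eta\langle\nabla\Phi(x_t),z_t\rangle=\sum_k\omega_k\big(\Phi(x_t)-\Phi(x_{t-2^k})+D_{k,t}\big).$$

Sum both identities over $t=1,\dots,N$. With $I_k:=\{N-2^k+1,\dots,N\}$, they telescope to

$$\eta N\bar z=\sum_k\omega_k\sum_{t\in I_k}x_t,$$

$$\eta\sum_t\langle\nabla\Phi(x_t),z_t\rangle=\sum_k\omega_k\sum_{t\in I_k}\Phi(x_t)-\Phi(0)\sum_k\omega_k2^k+\sum_{k,t}\omega_kD_{k,t}.$$

We have $\Phi\ge\hat f$, and $\hat f$ is convex and positively homogeneous. The first term on the right is therefore at least $\eta N\hat f(\bar z)$. The claim follows from (4), $\sum_k\omega_k2^k\le q$, and $\omega_k\ge2^{-k-1}$. □

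### A.5 Proof of the movement guarantee

*Proof of Theorem 6.* The sweeps flip each element at most $(4R+4)N$ times, and the final traversal adds at most two flips. By (2), $f(\widehat S)\le\hat f(\bar z)+f(\emptyset)$.

The vectors $x_t$ and $z_t$ are determined before sweep $t$. Lemma 5, (4), and the bias bound of Lemma 3 therefore give

$$N\big(\mathbb Ef(\widehat S)-f^*\big)\le\frac{4qM\ell}{\eta}+4M+\mathbb E\Big[\sum_t\langle\widehat g_t,z_t-\chi_{S^*}\rangle-\frac1{2\eta}\sum_{k,t}2^{-k}D_{k,t}\Big].\tag{10}$$

**Coordinatewise regret.** Fix $i$ and let $G_t=\sum_{s\le t}\widehat g_{s,i}^{\,2}$. The projected-gradient inequality on $[0,1]$, with the nonincreasing step sizes $(2G_t)^{-1/2}$, yields

$$\sum_t\widehat g_{t,i}\big(z_{t,i}-\mathbf 1\{i\in S^*\}\big)\le\frac{\sqrt{2G_N}}2+\sum_t\frac{\widehat g_{t,i}^{\,2}}{2\sqrt{2G_t}}\le\sqrt{2G_N}\le\sqrt2\Big(\sum_t|\widehat g_{t,i}|^p\Big)^a.$$

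The last step uses $p\le2$.

**Passing to the noise scales.** If $w_i\equiv0$, then $\widehat g_{t,i}=0$ almost surely. Otherwise $w_i>0$ everywhere. Put $Y_t=|\widehat g_{t,i}|^p$, $y_t=(e^2w_i(x_t))^p$, and $B_t=\sum_{s\le t}y_s$. Since $B_t\le B_N$, the weighted arithmetic–geometric mean inequality gives

$$\Big(\sum_tY_t\Big)^a\le(B_N^a)^{1-a}\Big(\sum_tY_tB_t^{a-1}\Big)^a\le(1-a)B_N^a+a\sum_tY_tB_t^{a-1}.$$

The variable $B_t$ is determined before sweep $t$, and by Lemma 3 the conditional mean of $Y_t$ is at most $y_t$. Concavity gives $a\,y_tB_t^{a-1}\le B_t^a-B_{t-1}^a$. Hence $\mathbb E(\sum_tY_t)^a\le2\,\mathbb EB_N^a$.

By Hölder's inequality and $N^{1/p-1/2}=\sqrt2$, we have $B_N^a\le\sqrt2\,e^2(\sum_tw_i(x_t)^2)^{1/2}$. Since $4e^2\le30$,

$$\mathbb E\sum_t\langle\widehat g_t,z_t-\chi_{S^*}\rangle\le30\,\mathbb E\sum_i\Big(\sum_tw_i(x_t)^2\Big)^{1/2}.\tag{11}$$

**Haar expansion.** The Euclidean norm of a vector $b\in\mathbb R^N$ is at most the sum of the absolute values of its coefficients in the orthonormal Haar basis. The constant coefficient is $N^{-1/2}\sum_tb_t$. The coefficient of a dyadic interval of length $2^{k+1}$ is $2^{-(k+1)/2}\sum_t(b_t-b_{t-2^k})$, where $t$ ranges over the right half of the interval.

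Apply this to $b_t=w_i(x_t)$ and sum over $i$. By induction, $x_t\in[0,\eta N]^n$ for all $t\le N$, so Lemma 4 applies to every pair of iterates. We obtain

$$\begin{aligned}\sum_i\Big(\sum_tw_i(x_t)^2\Big)^{1/2}&\le8M\sqrt N+\sum_{k,t}2^{-(k+1)/2}\|w(x_t)-w(x_{t-2^k})\|_1\\&\le8M\sqrt N+20qM+\sum_{k,t}\sqrt{8q^3M\,2^{-k}D_{k,t}}.\end{aligned}\tag{12}$$

**Cancellation.** For every $y\ge0$,

$$30\sqrt{8q^3My}-\frac y{2\eta}\le3600\,\eta q^3M.$$

Insert (11) and (12) into (10), and apply this inequality with $y=2^{-k}D_{k,t}$ to each of the $qN$ pairs $(k,t)$. The result is

$$\frac{\mathbb Ef(\widehat S)-f^*}M\le\frac{4q\ell}{\eta N}+3600\,\eta q^4+\frac{240}{\sqrt N}+\frac{600q+4}N\le4000\sqrt{\frac{q^5\ell}N}.$$

Finally, choose the least $q\ge2$ for which the right-hand side is at most $\varepsilon/3$. Then $N\ge\ell$, $q=O(\log(\ell/\varepsilon))$, and $N=O(\varepsilon^{-2}\ell\log^5(\ell/\varepsilon))$, which gives the stated number of flips. By Markov's inequality, $\widehat S$ is an $\varepsilon$-minimizer with probability at least $2/3$. □

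### A.6 Lower bound for approximate minimization

*Proof of Theorem 8.* By fixing its random seed, we may assume that the algorithm is deterministic. Set

$$r=\Big\lfloor\frac1{200\varepsilon}\Big\rfloor\ge8,\qquad d=\Big\lfloor\frac n{2r}\Big\rfloor\ge\frac n{4r},\qquad\gamma=\frac d{10n},\qquad\delta=\frac\gamma8.$$

**The functions.** Draw a uniformly random chain $[n]=V_0\supset V_1\supset\dots\supset V_r$ with $|V_j|=n-jd$, and put $P_j=V_{j-1}\setminus V_j$. Note that $|V_r|\ge n/2$. Assign costs $c(V_j)=\gamma jd$ and $c(\emptyset)=3\gamma n/4$.

Let $\rho_0=1/5$ and $\rho_1=4/5$. For $\nu\in\{0,1\}$, define

$$e_\nu(S,V):=(1-\rho_\nu)|S\setminus V|+\rho_\nu|V\setminus S|+c(V),\qquad F_\nu(S):=\min_{V\in\mathcal V_\nu}e_\nu(S,V),$$

where the *options* are $\mathcal V_\nu:=\{\emptyset,V_r\}\cup\{V_j:j<r,\ j\equiv\nu\bmod2\}$. Put $F=F_0+F_1$ and $f=MF/(2n)$. The option $\emptyset$ shows that $0\le F\le2n$.

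To verify submodularity, write $e_\nu(S,V)=(1-\rho_\nu)|S|+\rho_\nu|V|-|S\cap V|+c(V)$. Let $V,V'$ be optimal options for $S,S'$. They are nested, so $\{V\cup V',V\cap V'\}=\{V,V'\}$. Counting element by element,

$$|(S\cup S')\cap(V\cup V')|+|S\cap S'\cap V\cap V'|\ge|S\cap V|+|S'\cap V'|.$$

Thus $F_\nu(S\cup S')+F_\nu(S\cap S')\le F_\nu(S)+F_\nu(S')$.

We will use the identities

$$e_\nu(S,V_j)-e_\nu(S,V_{j-1})=|S\cap P_j|-(\rho_\nu-\gamma)d,\tag{13}$$

$$e_\nu(S,\emptyset)-e_\nu(S,V_j)=|S\cap V_j|-(\rho_\nu-\gamma)|V_j|-\gamma n/4.\tag{14}$$

**A simulation.** We simulate the first $B:=\lfloor rn/24\rfloor$ flips, extending the algorithm arbitrarily to inconsistent answers. The simulation has a state $k$, initially $1$, and has revealed $V_0,\dots,V_k$.

On a query $S$, let $\pi=|S\cap V_k|/|V_k|$. If $k<r$, the simulation reveals $V_{k+1}$ and increments $k$ in either of two cases:

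- $k+1$ is even and $\pi\le1/2$;
- $k+1$ is odd and $\pi\ge7/10$.

It then answers with the formula for $f$, using only $\emptyset$ and the revealed options.

Call a query made in state $k$ *balanced* if, for all $j>k$, the densities $|S\cap P_j|/d$ and $|S\cap V_j|/|V_j|$ are within $\delta$ of $\pi$. Given the revealed sets, the query is fixed and the rest of the chain is uniform. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), each density condition fails with probability at most $2e^{-2\delta^2d}$.

There are at most $rn$ queries and $2r$ conditions per query. Moreover, $\delta^2d=\Omega(n/r^3)=\Omega(n\varepsilon^3)$. If $C$ is large enough, all queries are therefore balanced with probability at least $1/2$. We work on this event.

**Few sets are revealed.** When a set of even index is revealed, the query has density at most $1/2+\delta$ in $V_r$. When a set of odd index is revealed, that density is at least $7/10-\delta$. Consecutive revelations are thus at least $(1/5-2\delta)n/2\ge n/12$ flips apart. Throughout the simulation,

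$$k\le2+12B/n\le2+r/2\le r-2.$$

**The answers are correct.** Fix a query $S$ made in state $k$, and fix $\nu$. We show that no unrevealed option lowers $F_\nu(S)$.

If $\pi<\rho_\nu-\gamma+\delta$, then for every $j>k$, expression (14) is at most $2\delta n-\gamma n/4=0$. So $\emptyset$ is at least as good as every such $V_j$.

Otherwise, (13) is nonnegative for every $j>k$. The option with index in $\{k,k+1\}$ and parity $\nu$ is then at least as good as every later option. It remains to consider the case where this option is $V_{k+1}$ and the query does not reveal it.

- For $\nu=1$, this cannot happen, because $\pi\ge4/5-\gamma\ge7/10$.
- For $\nu=0$, we have $\pi>1/2$. Two applications of (13) give
$$e_0(S,V_{k+1})-e_0(S,V_{k-1})\ge(1/2-\delta-2/5)\,d\ge0.$$
So the revealed option $V_{k-1}$ is at least as good.

The simulation therefore coincides with the true run.

**No visited set is good.** We have $F(V_r)\le2\gamma rd\le\gamma n$. Each visited set $S$ has optimal options $V\in\mathcal V_0$ and $V'\in\mathcal V_1$, neither equal to $V_r$. If both are empty, then $F(S)\ge3\gamma n/2$. Otherwise they differ in at least $d$ elements, and

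$$F(S)\ge\tfrac15\big(|S\,\Delta\,V|+|S\,\Delta\,V'|\big)\ge d/5=2\gamma n.$$

In both cases, $f(S)-f^*\ge M\gamma/4\ge M/(160r)>\varepsilon M$. Since $B=\Omega(n/\varepsilon)$, the theorem follows. □

### A.7 Lower bound for exact minimization

*Proof of Theorem 9.* **The functions.** Draw distinct elements $i_1,j_1,\dots,i_L,j_L$ uniformly at random. Let $W_k$ be $[n]$ with the first $k$ pairs removed. A set $S$ *matches* pair $k$ if $i_k\in S$ and $j_k\notin S$.

Set $G_{L+1}\equiv0$. For $k=L,\dots,1$ and $S\subseteq W_{k-1}$, put $\Lambda=n^{L-k}$ and $X=S\cap W_k$, and define

$$G_k(S):=\begin{cases}G_{k+1}(X),&i_k\in S,\ j_k\notin S,\\1+\Lambda|X|,&i_k,j_k\notin S,\\1+\Lambda(|W_k|-|X|),&i_k,j_k\in S,\\2+\Lambda|W_k|,&i_k\notin S,\ j_k\in S.\end{cases}$$

We show by downward induction that $G_k$ is submodular with values in $[0,n\Lambda]$. The range follows from $|W_k|\le n-2$. For submodularity, it suffices to check second differences for each pair of elements.

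- For two elements of $W_k$, each of the four cases is submodular in $X$.
- The marginal of an element of $W_k$ equals $\Lambda$, lies in $[-\Lambda,\Lambda]$, or equals $-\Lambda$, according as $S$ contains zero, one, or two of $i_k,j_k$. Adding $i_k$ or $j_k$ therefore cannot increase it.
- For the pair $i_k,j_k$, the required inequality reduces to $G_{k+1}(X)\ge0$.

Let $f=Mn^{-L}G_1$. This function is zero on sets that match all pairs and at least $Mn^{-L}$ elsewhere.

**The cost of one layer.** Fix a deterministic algorithm, extended arbitrarily to inconsistent answers. Let $t_k$ be the first time its set matches pairs $1,\dots,k-1$, with $t_1=0$ and $t_k=\infty$ if this never happens. Before time $t_k$, the answers depend only on those pairs. They therefore determine $t_k$ and the walk up to that time.

Condition on these pairs, and suppose that $t_k<\infty$. Then $(i_k,j_k)$ is a uniform ordered pair of distinct elements of $W_{k-1}$, a set of size $n'\ge n/2\ge4$. The set $S_{t_k}$ matches pair $k$ with probability at most

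$$\frac{(n')^2/4}{n'(n'-1)}\le\frac13.$$

There are three unmatched membership patterns for $(i_k,j_k)$ at time $t_k$. As long as neither element is flipped, each answer is determined by the earlier pairs, the current set, and this pattern. Indeed, $|X|$ equals $|S\cap W_{k-1}|$ minus the number of members of pair $k$ in $S$.

For each pattern, simulate the next $\lfloor n/72\rfloor$ flips with these answers. The three simulations flip at most $n/24$ elements in total, and this set of elements does not depend on $(i_k,j_k)$. It contains $i_k$ or $j_k$ with probability at most $2(n/24)/n'\le1/6$.

Outside these two events, the true run follows one of the simulations, and pair $k$ stays unmatched throughout it. Hence

$$\mathbb P\big(t_{k+1}\ge t_k+n/72\ \big|\ \text{pairs }1,\dots,k-1\big)\ge\tfrac12,$$

where the event is taken to hold if $t_k=\infty$.

**Summing over layers.** The $k$th event is determined by pairs $1,\dots,k$. The number of these events that occur therefore stochastically dominates $\mathrm{Bin}(L,1/2)$, and is at least $L/2$ with probability at least $1/2$. In that case, the first visit to a minimizer occurs at time $t_{L+1}\ge nL/144$. Taking $L=\lfloor n/4\rfloor$ gives the quadratic bound. □
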